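# Last-Iterate Rates of a Descent Method for Mixed Variational Inequalities with Identity Auxiliary Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** The descent method of Zhang, Zhao and Wang for monotone mixed variational inequalities is studied when the auxiliary mapping is the identity and the search directions are bounded. Its smallest residue in $N$ steps is $O(N^{-1/4})$. For every admissible choice of the parameters, the residue of the last iterate is shown to be $O(N^{-\nu})$ with some $\nu>1/8$. Examples in an infinite-dimensional Hilbert space show that $1/8$ is the largest exponent valid for all choices, and that no choice gives the last iterate the exponent $1/4$.

**Keywords** Auxiliary problem principle, descent method, last iterate, mixed variational inequalities.

## 1 Introduction

The auxiliary problem principle was applied to variational inequalities by Cohen [1] and analysed further by Zhu and Marcotte [2]. Zhang, Zhao and Wang [3] used it to extend a projection method of Xiu, et al. [4] to monotone mixed variational inequalities. Their method has an unusual feature. The auxiliary problem treats the nonsmooth term implicitly, but the search direction contains an explicit subgradient at the current point. The direction therefore need not be small near a solution, and the step size can be as small as the squared residue. No rate is given in [3]. For bounded directions, the descent estimate there shows that the smallest of the first $N$ residues is $O(N^{-1/4})$. We ask how large the $N$-th residue can be.

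For the standard methods, the last and the best iterate have the same worst-case order $N^{-1/2}$. Gu and Yang [5] found the exact bound for the proximal point method. Golowich, et al. [6], Gorbunov, et al. [7] and Cai, et al. [8] treated the extragradient method, and Shen and Kılınç-Karzan [9] treated adaptive versions of it. None of these methods takes explicit subgradient steps. In convex minimization such steps can make the last iterate slower, as shown by Harvey, et al. [10]. The closest result we know is that of Zamani and Glineur [11]: with Polyak's step size, the exponent of the objective gap drops from $1/2$ for the best iterate to $1/4$ for the last. Their analysis rests on objective values, which a variational inequality does not have.

In this paper we take the identity as auxiliary mapping and keep the hypotheses of [3]. In particular, the operator need not be Lipschitz continuous. The method has two parameters $\alpha\in(0,1)$ and $\delta\in(0,2)$. For runs with bounded directions in Hilbert spaces, we prove that the worst-case exponent $\nu^*(\alpha,\delta)$ of the last residue satisfies
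$$\frac18<\nu^*(\alpha,\delta)<\frac14,\qquad \lim_{(\alpha,\delta)\to(0,2)}\nu^*(\alpha,\delta)=\frac18. \tag{1.1}$$

To prove the rate, we show that the squared distance between two points of a trajectory satisfies a heat inequality, up to controlled errors. Comparing a trajectory with itself at two times goes back to Crandall and Liggett [12]. Baillon and Bruck [13] and Cominetti, et al. [14] used this idea to bound residues of nonexpansive iterations. Here the iteration need not even be continuous. Our examples use a supremum of linear functions that brings in new coordinates at each step, as in [10], combined with rotations of prescribed frequencies.

## 2 Preliminaries

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be monotone. Let $\phi$ be a lower semicontinuous convex function that has a subgradient at every point of $X$ and equals $+\infty$ outside $X$. The mixed variational inequality asks for $x^*\in X$ with
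$$\langle F(x^*),x-x^*\rangle+\phi(x)-\phi(x^*)\ge0,\quad\forall x\in X. \tag{2.1}$$

We absorb the parameter $\lambda$ of [3] into $F$ and $\phi$. With the identity as auxiliary mapping, the auxiliary problem at $x$ determines the unique point $\omega(x)$ with
$$x-F(x)-\omega(x)\in\partial\phi(\omega(x)). \tag{2.2}$$
The residue $R(x)=x-\omega(x)$ vanishes exactly at the solutions of (2.1). As in [3], we assume:

(H₁) Problem (2.1) has a solution $x^*$.

(H₂) For some $\alpha\in(0,1)$, $\|F(x)-F(\omega(x))\|\le\alpha\|R(x)\|$ for all $x\in X$.

**Algorithm 2.1** (see [3])

**Step 0** Choose $x^0\in X$ and $\delta\in(0,2)$. Put $\theta=\delta(1-\alpha)/2$ and $k=0$.

**Step 1** Compute $\omega^k=\omega(x^k)$, $R^k=x^k-\omega^k$ and $r_k=\|R^k\|$. Stop if $r_k=0$.

**Step 2** Choose $\gamma^k\in\partial\phi(x^k)$ and put $d^k=R^k+F(\omega^k)+\gamma^k$.

**Step 3** Put $h_k=2\theta r_k^2/\|d^k\|^2$ and $x^{k+1}=P_X[x^k-h_kd^k]$. Increase $k$ and return to Step 1.

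We consider runs that reach $x^N$, where $N\ge1$, and write
$$D=\|x^0-x^*\|,\qquad G_N=\max_{k<N}\|d^k\|,\qquad \tau_k=\sum_{j<k}h_j,\qquad \eta=1-\alpha-\theta>0.$$
Let $\nu^*(\alpha,\delta)$ be the supremum of those $\nu\ge0$ for which some constant $C=C(\alpha,\delta,\nu)$ gives
$$r_N\le CD\Big(\frac{G_N^2}{D^2N}\Big)^{\nu} \tag{2.3}$$
for all problems, all runs and all $N$. Until the end of the proof of Theorem 3.1, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\alpha$ and $\delta$.

Put $g^k=R^k-F(x^k)\in\partial\phi(\omega^k)$, and define
$$p^k=F(\omega^k)+g^k,\qquad b_k=\phi(x^k)-\phi(\omega^k)-\langle g^k,R^k\rangle\ge0.$$
By (H₂), $\|p^k-R^k\|\le\alpha r_k$. Thus
$$\|p^k\|\le2r_k,\qquad \langle p^k,R^k\rangle\ge(1-\alpha)r_k^2,\qquad d^k=p^k+F(x^k)+\gamma^k=p^k+R^k+(\gamma^k-g^k). \tag{2.4}$$
Since $\langle\gamma^k-g^k,R^k\rangle\ge0$, we have $\|d^k\|\ge(2-\alpha)r_k$, and hence
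$$h_k\le\frac{\delta(1-\alpha)}{(2-\alpha)^2}\le\frac\delta4<\frac12. \tag{2.5}$$

Part (i) of the following lemma is essentially the descent estimate of [3].

**Lemma 2.1** (i) *We have $\|x^k-x^*\|\le D$, $r_k\le CD$ and $\sum_{k<N}r_k^4\le CD^2G_N^2$.*

(ii) *If $j\le k$, then $\|x^k-x^j\|+r_k\le C(1+\tau_k-\tau_j)r_j$.*

(iii) *For each $j$, the sum of $h_kb_k$ over the indices $j\le k<N$ with $\tau_k\le\tau_j+2$ is at most $Cr_j^2$.*

*Proof* For $y\in X$, nonexpansiveness of $P_X$ gives
$$\tfrac12\|x^{k+1}-y\|^2\le\tfrac12\|x^k-y\|^2-h_k\langle d^k,x^k-y\rangle+\theta h_kr_k^2. \tag{2.6}$$
Let $\hat y\in F(y)+\partial\phi(y)$. By (2.4) and monotonicity,
$$\langle d^k,x^k-y\rangle\ge\langle\hat y,x^k-y\rangle+\langle\hat y,\omega^k-y\rangle+(1-\alpha)r_k^2.$$
Therefore
$$\tfrac12\|x^{k+1}-y\|^2\le\tfrac12\|x^k-y\|^2+h_k\|\hat y\|\big(2\|x^k-y\|+r_k\big)-\eta h_kr_k^2. \tag{2.7}$$
Monotonicity also gives $(1-\alpha)r_k^2\le\langle p^k,x^k-y\rangle-\langle\hat y,\omega^k-y\rangle$, so
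$$r_k\le C\big(\|x^k-y\|+\|\hat y\|\big). \tag{2.8}$$
Taking $(y,\hat y)=(x^*,0)$ and using $h_k\ge2\theta r_k^2/G_N^2$ proves (i).

Next take $(y,\hat y)=(\omega^j,p^j)$ and put $U_k=(\|x^k-\omega^j\|^2+r_j^2)^{1/2}$. By (2.7) and Young's inequality, $U_{k+1}^2\le U_k^2+Ch_kr_jU_k$. Hence $U_{k+1}\le U_k+Ch_kr_j$. Since $U_j=\sqrt2r_j$, this and (2.8) prove (ii).

For the indices in (iii), the subgradient inequalities at $x^k$ and $\omega^j$ give
$$b_k\le\langle\gamma^k-g^k,x^k-\omega^j\rangle+\langle g^k-g^j,\omega^k-\omega^j\rangle.$$
The last term is at most $\langle p^k-p^j,\omega^k-\omega^j\rangle$. By (2.4) and (ii), it follows that $b_k\le\langle d^k,x^k-\omega^j\rangle+Cr_j^2$. Summing (2.6) with $y=\omega^j$ proves (iii). ∎

## 3 Main Results

We first prove the rate and then construct the examples.

Fix $N$ and put $T=\tau_N$. For $k<N$, define
$$v^k=\frac{x^k-x^{k+1}}{h_k},\qquad \tilde\gamma^k=\gamma^k+v^k-d^k,\qquad u^k=F(x^k)+\tilde\gamma^k,\qquad \varepsilon_k=h_k\langle d^k-v^k,v^k\rangle.$$
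The characterization of the projection says that $\langle v^k-d^k,y-x^k\rangle\le\varepsilon_k$ for $y\in X$. In particular, $\varepsilon_k\ge0$. Moreover,
$$\varepsilon_k+\tfrac12h_k\|v^k\|^2\le\tfrac12h_k\|d^k\|^2=\theta r_k^2. \tag{3.1}$$

We regard each indexed quantity as a function of $t$ that is constant on $[\tau_k,\tau_{k+1})$, and we drop the index. Thus
$$v=u+p=p+R+(\tilde\gamma-g). \tag{3.2}$$
On the same interval put $\ell=t-\tau_k$ and
$$z=x-\ell v,\qquad q=\tfrac12R-\ell v,\qquad a=1-4\ell,\qquad E=\langle p,R\rangle-\varepsilon-\ell\|v\|^2.$$
Set $z(T)=x^N$ and $r(T)=r_N$. Then $z$ is the piecewise linear interpolation of the iterates, and $\dot z=-v$. By (2.4), (2.5) and (3.1),
$$\|z-x\|\le r,\qquad \|q\|\le2r,\qquad \ell\|v\|^2\le2r^2,\qquad |a|\le1,\qquad |E|\le Cr^2.$$
Over each step, the mean of $a$ is at least $1-\delta/2$, and the mean of $E$ is at least $\eta r^2$.

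A prime on a function of time will denote its value at a second time $t'$. Put $V(t,t')=\frac12\|z-z'\|^2$. For $t'\le t$, Lemma 2.1 gives
$$\|z-z'\|+r\le C(1+t-t')r',\qquad \int_{t'}^{\min\{t'+1,T\}}b\le Cr'^2. \tag{3.3}$$
Cut $[t',t]$ into unit intervals, starting at $t'$ and allowing a shorter last one. By (3.3), the displacement of $z$ on the first interval is at most $Cr'$. On each later interval it is at most $C$ times the integral of $r$ over the preceding one. The Cauchy–Schwarz inequality yields
$$V(t,t')\le Cr'^2+C(t-t')\int_{t'}^tr^2. \tag{3.4}$$

**Lemma 3.1** *There is a symmetric function $m(t,t')\ge0$ such that, for all $t,t'\in[0,T)$,*
$$\langle v,z-z'+q'\rangle+\langle v',z'-z+q\rangle=\tfrac12m+E+E', \tag{3.5}$$
$$\langle z-z',q'\rangle=\tfrac14a'\langle v,z-x'\rangle+O(m+r^2+r'^2+b'). \tag{3.6}$$

*Proof* The functions
$$B_x(y)=\phi(y)-\phi(x)-\langle\tilde\gamma,y-x\rangle+\varepsilon,\qquad B_\omega(y)=\phi(y)-\phi(\omega)-\langle g,y-\omega\rangle$$
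are nonnegative on $X$. Let $m=m_1+m_2+m_3+m_4$, where
$$\begin{aligned}m_1&=\langle u-u',x-x'\rangle+\varepsilon+\varepsilon',&m_2&=\langle u-p',x-\omega'\rangle+\varepsilon,\\ m_3&=\langle p-u',\omega-x'\rangle+\varepsilon',&m_4&=\langle p-p',\omega-\omega'\rangle.\end{aligned}$$
These are the four numbers $\langle F(y)-F(y'),y-y'\rangle+B_y(y')+B_{y'}(y)$ with $y\in\{x,\omega\}$ and $y'\in\{x',\omega'\}$. Hence every $m_i$ and every such $B_y(y')$ lies in $[0,m]$.

Write $\Delta=x-x'$. Substituting $\omega=x-R$ and $\omega'=x'-R'$ gives
$$m=2\langle v-v',\Delta\rangle+\langle v,R'\rangle+\langle v',R\rangle-2\big(\langle p,R\rangle-\varepsilon\big)-2\big(\langle p',R'\rangle-\varepsilon'\big). \tag{3.7}$$
Since $z-z'+q'=\Delta-\ell v+\frac12R'$, this is (3.5).

Put $\Omega=m+r^2+r'^2$. For $y\in X$,
$$\langle\tilde\gamma-g,x-y\rangle=B_x(y)-B_\omega(y)+b-\varepsilon.$$
Using this with $y=x'$ and $y=\omega'$, and then using (3.2), we obtain
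$$\langle v-p-R,\Delta\rangle=b+O(\Omega),\qquad \langle v,R'\rangle=O(\Omega). \tag{3.8}$$
By symmetry $\langle v',R\rangle=O(\Omega)$, so (3.7) gives $\langle v-v',\Delta\rangle=O(\Omega)$. Furthermore,
$$\langle v-2p,\Delta\rangle=m_2-\varepsilon-m_4-\langle p-p',R\rangle-\langle v-2p,R'\rangle=O(\Omega).$$
Together with (3.8), this yields $\langle R,\Delta\rangle=\frac12\langle v,\Delta\rangle-b+O(\Omega)$. Interchanging the two times and then replacing $\langle v',\Delta\rangle$ by $\langle v,\Delta\rangle$, we get
$$\langle q',\Delta\rangle=\big(\tfrac14-\ell'\big)\langle v,\Delta\rangle+\tfrac12b'+O(\Omega).$$
Finally, $\langle z-z'-\Delta,q'\rangle$ and $\langle v,z-x'-\Delta\rangle=-\ell\|v\|^2$ are both $O(r^2+r'^2)$. This proves (3.6). ∎

**Proposition 3.1** *Under (H₁) and (H₂), there is $\mu=\mu(\alpha,\delta)\in(\frac12,1)$ such that every run of Algorithm 2.1 satisfies*
$$r_N^2\le C\min\big\{D^2(1+\tau_N)^{-\mu},\ r_0^2(1+\tau_N)^{1-\mu}\big\}. \tag{3.9}$$

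*Proof* We will choose $\kappa\in(0,\frac14]$ small and then $s_0\ge24$ large. Until they are chosen, all constants are independent of them. Put $\mu=\frac12+\kappa$. We may assume $T\ge s_0$, because Lemma 2.1 gives (3.9) for $T<s_0$ once $s_0$ is fixed.

*Step 1: The weight.* Define
$$s(t)=s_0+\frac12\int_t^Ta,\qquad S=s+s',\qquad \xi=\frac{|t-t'|}{\sqrt S}.$$
By the properties of $a$, we have $s\ge s_0/2$, $|\dot s|\le\frac12$, and $c(s_0+T-t)\le s\le s_0+T-t$. Put
$$f(\xi)=\xi e^{-\xi^2/2}+\kappa(1+\xi)^{-8},\qquad \pi=S^{-\mu-1/2}f(\xi),\qquad \Pi=S^{-\mu-1/2}(1+\xi)^{-8}.$$
Both weights are symmetric in $(t,t')$, and $\kappa\Pi\le\pi\le C\Pi$. For $i\le2$, the $i$-th derivative of $f$ is $O((1+\xi)^{-8-i})$. The function $\xi e^{-\xi^2/2}$ solves $f_{\xi\xi}+\xi f_\xi+2f=0$, so
$$|f_{\xi\xi}+\xi f_\xi+(2\mu+1)f|\le C\kappa(1+\xi)^{-8}. \tag{3.10}$$

Let $\sigma$ lie between $t$ and $t'$, endpoints included. Then $s(\sigma)\le CS$ and $S\le2s(\sigma)+\frac12\xi\sqrt S$. The second inequality gives $\sqrt S\le\sqrt{2s(\sigma)}\,(1+\xi)$, and so $1+|t-t'|/\sqrt{s(\sigma)}\le2(1+\xi)^2$. Consequently,
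$$S^{-i}\Pi\le Cs(\sigma)^{-\mu-1/2-i}\Big(1+\frac{|t-t'|}{\sqrt{s(\sigma)}}\Big)^{-4},\qquad i=0,1. \tag{3.11}$$
In particular, $\int_0^T\Pi\,dt'\le Cs^{-\mu}$.

Double integrals below are over $[0,T]^2$. Put
$$J=\int_0^Ts^{-\mu}r^2\,dt,\qquad A_t=\int_0^T\Pi(t,t')V(t,t')\,dt'.$$
We claim that
$$\begin{gathered}\iint\Pi\Big(r^2+r'^2+\frac VS\Big)\le CJ,\qquad \sup_t\int_0^T\Pi r'^2\,dt'\le Cs_0^{-1/2}J,\\ \iint\Pi b'\le C\big(J+s(0)^{-\mu}r_0^2\big).\end{gathered} \tag{3.12}$$
The bounds involving only $r$ and $r'$ follow from (3.11). For $V$, insert (3.4). By (3.11), the coefficient of $r(\sigma)^2$ coming from the integral in (3.4) is at most
$$Cs(\sigma)^{-\mu-3/2}\int_0^\infty y^2\big(1+y/\sqrt{s(\sigma)}\big)^{-4}dy\le Cs(\sigma)^{-\mu}.$$
For $b'$, it suffices to estimate $\int s^{-\mu}b$. By (3.3), the part over $[0,1]$ is at most $Cs(0)^{-\mu}r_0^2$. The rest is at most
$$C\int_0^Ts(\sigma)^{-\mu}\Big(\int_\sigma^{\min\{\sigma+1,T\}}b\Big)d\sigma\le CJ.$$
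This proves (3.12).

*Step 2: A lower estimate.* Let $\Lambda(t)=\int_0^T\pi\,dt'$. Since $T\ge s_0\ge24$, we have $2\sqrt s\le T/2$. On at least one side of $t$, all times with $\sqrt s\le|t-t'|\le2\sqrt s$ therefore belong to $[0,T]$. For these times, $s\le S\le3s$ and $1/\sqrt3\le\xi\le2$. Hence $\Lambda\ge cs^{-\mu}$.

Differentiation gives $\partial_t\pi=\chi+\frac14a\psi$ almost everywhere, where
$$\chi=\operatorname{sgn}(t-t')S^{-\mu-1}f_\xi=O(S^{-1/2}\Pi),\qquad \psi=S^{-\mu-3/2}\big[(2\mu+1)f+\xi f_\xi\big]=O(S^{-1}\Pi).$$
Thus $|\dot\Lambda|\le Cs_0^{-1/2}s^{-\mu}$. On each step, $E-\eta r^2$ is $O(r^2)$ and has nonnegative mean. Integrating (3.5) against $\pi$ and using symmetry, we obtain, for some $c_0=c_0(\alpha,\delta)>0$,
$$\mathcal I:=\iint\pi\langle v,z-z'+q'\rangle=\frac14\iint\pi m+\int_0^T\Lambda E\ \ge\ \frac\kappa4\iint\Pi m+\big(c_0-Cs_0^{-1/2}\big)J. \tag{3.13}$$

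*Step 3: An upper estimate.* Let $Y=V+\langle z-z',q'\rangle$. Then
$$\partial_tY=-\langle v,z-z'+q'\rangle,\qquad \tfrac12V-Cr'^2\le Y\le2V+Cr'^2.$$
Integration by parts in $t$ and (3.12) give
$$\mathcal I\le CA_0-\frac\kappa2A_T+Cs_0^{-1/2}J+\iint\big(\chi+\tfrac14a\psi\big)Y. \tag{3.14}$$
The functions $V$ and $\psi$ are symmetric, while $\chi$ is antisymmetric. The last integral therefore equals
$$\frac14\iint a'\psi V+\frac14\iint a\psi\langle z-z',q'\rangle+\iint\chi\langle z-z',q'\rangle. \tag{3.15}$$

Put $\tilde V=\frac12\|z-x'\|^2$. By (3.6), the third term of (3.15) is
$$-\frac14\iint a'\chi\,\partial_t\tilde V+O\Big(s_0^{-1/2}\iint\Pi(m+r^2+r'^2+b')\Big).$$
Integrate by parts in $t$ on $[0,t']$ and on $[t',T]$, noting that $a'$ does not depend on $t$. At $t=t'$ we have $\tilde V\le r'^2$ and $|\chi|\le C(s')^{-\mu-1}$, so these boundary terms contribute $O(s_0^{-1}J)$. The terms at $t=0,T$ contribute $O(s_0^{-1/2}(A_0+A_T+J))$. There remains $\frac14\iint a'(\partial_t\chi)\tilde V$, where off the diagonal
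$$\partial_t\chi=S^{-\mu-3/2}f_{\xi\xi}+O(S^{-3/2}\Pi).$$
We also have
$$|\tilde V-V|+|\langle z-z',q'\rangle|\le C\big(S^{-1/2}V+S^{1/2}r'^2\big).$$
By (3.12), replacing $(\partial_t\chi)\tilde V$ with $S^{-\mu-3/2}f_{\xi\xi}V$ and dropping the second term of (3.15) cost $O(s_0^{-1/2}J)$. The main terms of (3.15) then add up to
$$\frac14\iint a'S^{-\mu-3/2}\big[f_{\xi\xi}+\xi f_\xi+(2\mu+1)f\big]V.$$
This is at most $C\kappa J$ by (3.10) and (3.12).

*Step 4: Conclusion.* Combining these estimates with (3.13) and (3.14) gives
$$c_0J+\frac\kappa4\Big(\iint\Pi m+A_T\Big)\le C\big(\kappa+s_0^{-1/2}\big)J+Cs_0^{-1/2}\Big(\iint\Pi m+A_T\Big)+CA_0+Cs(0)^{-\mu}r_0^2.$$
Choose $\kappa$ with $C\kappa\le c_0/4$, and then $s_0$ with $Cs_0^{-1/2}\le\min\{c_0,\kappa\}/4$. It follows that
$$J\le CA_0+Cs(0)^{-\mu}r_0^2.$$
By Lemma 2.1 and (3.3), $r_0\le CD$ and $V(0,t')\le C\min\{D^2,(1+t')^2r_0^2\}$. Since $s(0)$ is comparable to $T$, (3.11) yields
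$$J\le C\min\{D^2T^{-\mu},\ r_0^2T^{1-\mu}\}.$$
Finally, (3.3) gives $r_N^2\le C\int_{T-1}^Tr^2\le Cs_0^\mu J$, which proves (3.9). ∎

**Theorem 3.1** *Let (H₁) and (H₂) hold. For every $\alpha\in(0,1)$ and $\delta\in(0,2)$, Algorithm 2.1 satisfies (2.3) with some $\nu=\nu(\alpha,\delta)>1/8$. In particular, $r_N=o(N^{-1/8})$ on every infinite run with bounded directions $d^k$.*

*Proof* Let $r_j$ be the smallest of $r_0,\dots,r_{N-1}$. Then $T=\tau_N\ge2\theta Nr_j^2/G_N^2$. Apply Proposition 3.1 to the whole run and to the run that starts at $x^j$. This gives
$$r_N^2\le CD^2(1+T)^{-\mu},\qquad r_N^2\le Cr_j^2(1+T)^{1-\mu}\le C\frac{G_N^2}{N}(1+T)^{2-\mu}.$$
In the geometric mean of these bounds with weights $1-\mu/2$ and $\mu/2$, the powers of $1+T$ cancel. Hence $r_N^2\le CD^{2-\mu}(G_N^2/N)^{\mu/2}$, which is (2.3) with $\nu=\mu/4$. ∎

We turn to the examples. In them, the smooth part of each step reduces $\|x^k-x^*\|^2$, and the subgradient returns about a fraction $\theta$ of this reduction in new coordinates. These coordinates rotate faster as certain prescribed times approach. To describe the effect, define for $M>0$ and $\mu\in(\frac12,1)$
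$$\rho_M(y)=\frac1M\Big(1-\frac{|y|}M\Big)_+,\qquad K_M(t)=\int_{\mathbb R}2y^2e^{-2ty^2}\rho_M(y)\,dy,\qquad I(\mu,M)=\int_0^1\frac{K_M(t)}{(1-t)^{\mu}}\,dt.$$

**Lemma 3.2** *For every $\mu\in(\frac12,1)$ there is $M\ge1$ with $I(\mu,M)>1$. Also, $I(\mu,1)\to\infty$ as $\mu\to1$.*

*Proof* Since $\int_0^\infty K_M=1$,
$$I(\mu,M)-1=\int_0^1\big[(1-t)^{-\mu}-1\big]K_M(t)\,dt-\int_1^\infty K_M(t)\,dt.$$
As $M\to\infty$, $MK_M(t)$ increases to $ct^{-3/2}$ for an absolute constant $c>0$. Thus $M(I(\mu,M)-1)$ tends to
$$c\Big(\int_0^1\big[(1-t)^{-\mu}-1\big]t^{-3/2}dt-2\Big).$$
For $\mu=\frac12$ the integrand has the primitive $2(1-\sqrt{1-t})/\sqrt t$, so the integral equals $2$. The limit is therefore positive for $\mu>\frac12$. The second assertion follows from $I(\mu,1)\ge K_1(1)/(1-\mu)$. ∎

**Proposition 3.2** *Let $\mu\in(\frac12,1)$ and $M\ge1$ satisfy $\theta I(\mu,M)>1$, and let $\epsilon>0$. There are a separable Hilbert space $X=H$, a linear skew-adjoint $F$ with $\|F\|\le\alpha$, a Lipschitz convex $\phi$, and a unit vector $x^0$ with the following properties. The origin solves (2.1), $\phi$ is differentiable at every iterate of Algorithm 2.1, the directions are bounded, and for some $c>0$,*
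$$r_N\ge cN^{-(1+\epsilon)/4}\ \text{ for all }N\ge1,\qquad r_N\ge cN^{-(\mu+\epsilon)/4}\ \text{ for infinitely many }N. \tag{3.16}$$

*Proof* The substitution $\sigma=1/(1-t)$ in $I(\mu,M)$ shows that there are $\zeta\in(0,1)$ and $L>1$ with
$$\theta(1-\zeta)^3\int_1^L\sigma^{\mu-2}K_M(1-1/\sigma)\,d\sigma\ge1. \tag{3.17}$$
Let $w\in(0,\alpha]$ be sufficiently small in terms of $\theta,\mu,M,\zeta$ and $L$. In this proof the constants in $O(\cdot)$ are absolute, while $c$ and $c_1$ may depend on all the parameters.

*Step 1: The sequence.* Take the complex spaces
$$H_*=L^2([-w,w],dy),\qquad H_k=L^2([-w,w],dy+\delta_0),\qquad Z_k=\mathbb C\qquad(k\ge0),$$
where $\delta_0$ is the unit mass at $0$. Let $H$ be their orthogonal sum, regarded as a real Hilbert space. Let $F$ be multiplication by $\mathrm iy$ on $H_*$ and on each $H_k$, and by $\mathrm iw$ on each $Z_k$. Then $F$ is skew-adjoint and $\|F\|=w$, so it is monotone and (H₂) holds.

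Let $x^0$ be a unit vector whose only nonzero components are a positive multiple of $|y|^{\epsilon-1/2}$ in $H_*$ and a positive number in $Z_0$. Define recursively
$$r_k=\|Fx^k\|,\qquad d^k=(2F-F^2)x^k+\gamma^k,\qquad h_k=\frac{2\theta r_k^2}{\|d^k\|^2},\qquad x^{k+1}=x^k-h_kd^k. \tag{3.18}$$
To specify $\gamma^k$, let $T_k$ be the first of the numbers $1,2,4,\dots$ that exceeds $\tau_k$, and put
$$s_k=M^2/w^2+T_k-\tau_k,\qquad W_k=M/\sqrt{s_k}\le w.$$
The vector $\gamma^k$ has three nonzero components:

- In $H_k$, it is the unit vector $n^k$ with $n^k(0)=\sqrt\zeta$ and $n^k(y)=\sqrt{(1-\zeta)\rho_{W_k}(y)}$ for $y\ne0$.
- In $Z_k$, it has modulus $wr_k^2$ and the direction of $(w+\mathrm i)z_k$, where $z_k$ is the $Z_k$-component of $x^k$.
- In $Z_{k+1}$, it is the number $wr_k^2$.

The last two components serve only to make $\phi$ differentiable at the iterates.

By induction, $r_k>0$, $z_k\neq0$, and $x^k$ has no component in $H_j$ for $j\ge k$ or in $Z_j$ for $j>k$. With $\omega^k=x^k-Fx^k$, it follows that
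$$\langle\gamma^k,x^k\rangle>0,\qquad \langle\gamma^k,\omega^k\rangle=0,\qquad \langle\gamma^j,x^k\rangle=\langle\gamma^j,\omega^k\rangle=0\quad(j>k). \tag{3.19}$$
Hence $\langle d^k,x^k\rangle\ge r_k^2$ and
$$\|x^{k+1}\|^2\le\|x^k\|^2-2(1-\theta)h_kr_k^2.$$
This gives $\|x^k\|\le1$ and $r_k\le w$. The $H_k$-component of $d^k$ is $n^k$, so $1\le\|d^k\|\le1+5w$. For small $w$ we conclude that
$$2\theta(1-\zeta)r_k^2\le h_k\le2\theta r_k^2\le2w^2,\qquad \tau_N^2\le N\sum_{k<N}h_k^2\le\frac{\theta N}{1-\theta}. \tag{3.20}$$

*Step 2: The function $\phi$.* For $j<k$, the $H_j$-component of $x^k$ is $-h_jQn^j$, where
$$Q(y)=\prod_{j<l<k}\big(1-h_l(2\mathrm iy+y^2)\big).$$
Put $t=\tau_k-\tau_{j+1}$. Taking logarithms and using $h_l\le2w^2$, we find, uniformly in $t\ge0$,
$$Q(y)=\exp\big(-2\mathrm ity-ty^2+O(w^2ty^2)\big)=e^{-2\mathrm ity-ty^2}+O(w^2).$$
Both $e^{-ty^2}$ and $\rho_{W_j}$ are positive definite functions. Their product therefore has a nonnegative Fourier transform, so
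$$\int e^{-ty^2}\cos(2ty)\rho_{W_j}(y)\,dy\ge0.$$
Taking the atom at $0$ into account, both $\langle n^j,Qn^j\rangle$ and $\langle n^j,(1-\mathrm iy)Qn^j\rangle$ are at least $\zeta-O(w)\ge\zeta/2$. By (3.20), for small $w$,
$$\max\{\langle\gamma^j,x^k\rangle,\langle\gamma^j,\omega^k\rangle\}\le-\tfrac12\zeta h_j+2wr_j^2\le0\qquad(j<k). \tag{3.21}$$

Define
$$\phi(x)=\max\Big\{0,\ \sup_j\langle\gamma^j,x\rangle\Big\}.$$
This function is convex and Lipschitz, and the origin solves (2.1). By (3.19) and (3.21), $\phi$ coincides with $\langle\gamma^k,\cdot\rangle$ near $x^k$, and $\phi(\omega^k)=0=\min\phi$. Thus $\partial\phi(x^k)=\{\gamma^k\}$, and (2.2) gives $\omega(x^k)=\omega^k$. So (3.18) is the only run of Algorithm 2.1 from $x^0$, and $r_k$ is the norm of its residue.

*Step 3: Growth of the residue.* For $|y|\le1$ and $h\geq0$,
$$|1-h(2\mathrm iy+y^2)|^2\ge1-2hy^2+2h^2y^4\ge e^{-2hy^2}.$$
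Add the contributions of $H_*$ and of the spaces $H_j$ to $\|Fx^k\|^2$, and use $h_j^2\ge2\theta(1-\zeta)h_jr_j^2$. This gives
$$r_k^2\ge c(1+\tau_k)^{-1-\epsilon}+\theta(1-\zeta)^2\sum_{j<k}\frac{h_jr_j^2}{s_j}K_M\Big(\frac{\tau_k-\tau_j}{s_j}\Big). \tag{3.22}$$
The first term and (3.20) imply that $\tau_k\to\infty$. They also prove the first inequality in (3.16).

Fix $T\in\{2,4,8,\dots\}$ and consider the indices with $T/2\le\tau_k<T$. We show by induction on these indices that
$$r_k^2\ge c_1T^{-\mu-\epsilon}s_k^{\mu-1}, \tag{3.23}$$
with $c_1>0$ independent of $T$. If $s_k\ge T/(2L)$, this follows from the first term of (3.22), provided $c_1$ is small.

Otherwise $Ls_k<T/2\le s_{j_0}$, where $j_0$ is the first index under consideration. For $j_0\le j<k$ we have $\tau_k-\tau_j=s_j-s_k$ and $h_j=s_j-s_{j+1}$. The induction hypothesis and (3.22) give
$$r_k^2\ge c_1T^{-\mu-\epsilon}s_k^{\mu-1}\,\theta(1-\zeta)^2\sum_{j_0\le j<k}\frac{s_j-s_{j+1}}{s_k}\Big(\frac{s_j}{s_k}\Big)^{\mu-2}K_M\Big(1-\frac{s_k}{s_j}\Big).$$
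The sum is a Riemann sum for the positive continuous integrand in (3.17). It covers an interval containing $[1,L]$ and has mesh at most $2w^2$. For small $w$, it is therefore at least $1-\zeta$ times the integral over $[1,L]$. Now (3.17) proves (3.23).

Let $N$ be the last index with $\tau_N<T$. Then $s_N\le M^2/w^2+1$, and (3.20) gives $T\le2\tau_N\le2\sqrt{\theta N/(1-\theta)}$. Hence (3.23) yields $r_N^2\ge cN^{-(\mu+\epsilon)/2}$. Letting $T\to\infty$ completes the proof. ∎

**Theorem 3.2** *For Algorithm 2.1, each of the following occurs on a single problem with a linear skew-adjoint $F$, a Lipschitz convex $\phi$ and bounded directions, whatever rule is used to select subgradients.*

(i) *Given $\nu>1/8$, there is $\theta_0<1$ such that, whenever $\delta(1-\alpha)/2>\theta_0$, one can have $\limsup_N N^\nu r_N=\infty$.*

(ii) *Given any $\alpha\in(0,1)$ and $\delta\in(0,2)$, one can have $\limsup_N N^\nu r_N=\infty$ for some $\nu<1/4$.*

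(iii) *Given any such $\alpha,\delta$ and any $\nu>1/4$, one can have $N^\nu\min_{k\le N}r_k\to\infty$.*

*Consequently (1.1) holds, and the exponent $1/4$ for the best iterate is sharp.*

*Proof* For (i), choose $\mu\in(\frac12,1)$ and $\epsilon>0$ with $\mu+\epsilon<4\nu$. Take $M$ from Lemma 3.2, put $\theta_0=1/I(\mu,M)$, and apply Proposition 3.2.

For (ii) and (iii), take $M=1$ and $\mu$ so close to $1$ that $\theta I(\mu,1)>1$. Apply Proposition 3.2 with $\epsilon<1-\mu$ for (ii), and with $\epsilon<4\nu-1$ for (iii).

Parts (i) and (ii), together with Theorem 3.1, give (1.1). Part (iii) and Lemma 2.1(i) give the last assertion. ∎

**Remark 3.1** The convergence proof in [3] asserts that $\sum_kr_k<\infty$. For bounded directions, Lemma 2.1 gives $\sum_kr_k^4<\infty$, which suffices for the conclusion $r_k\to0$ drawn there. By (3.16), the power $4$ cannot be lowered.

## 4 Conclusions

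With the identity as auxiliary mapping and bounded directions, the last iterate of the descent method is, in the worst case, polynomially slower than the best iterate for every choice of the parameters. Its exponent always exceeds half of the best-iterate exponent $1/4$, and this bound is sharp as $(\alpha,\delta)\to(0,2)$. We have not determined $\nu^*(\alpha,\delta)$ for individual parameter values. General auxiliary mappings, and the sharp rate in a fixed finite dimension, are also left open.
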